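# Nested hypertrees and the bases of hypergraph flow problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cambini, Gallo and Scutellà characterized the bases of the minimum cost hyperflow problem by a spanning hypertree and one root matrix, whose order is the number $r$ of roots. We show that roots can be settled while the hypergraph is being traversed, so that what matters is the *width* $w\le r$: the largest excess of roots over external hyperarcs at any stage of the traversal. For $w\ge1$ and every $d\ge 1$, bases are characterized by hypertrees nested to depth $d$ with nonsingular root matrices of order at most $w\lceil (r/w)^{1/d}\rceil$. The case $d=1$ is the known theorem, and for each $d$ the bound is best possible, in the worst case, up to an absolute constant. For $n$ nodes and $\sigma$ incidences we obtain a deterministic basis test with $(w\sigma+w^{\omega-1}n)n^{o(1)}$ exact arithmetic operations, where $\omega$ is a matrix multiplication exponent. Flows and potentials then cost $(\sigma+wn)n^{o(1)}$ operations. The multipliers are arbitrary, and no traversal has to be supplied. In particular, every nonsingular linear system of bounded directed treewidth is solved with an almost linear number of operations.

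*Keywords:* Hyperflows; Basis matrices; Hypertrees; Directed pathwidth; Simplex algorithm

## 1. Introduction

The network simplex method owes its efficiency to the description of bases as spanning trees. Cambini, Gallo and Scutellà [4, Theorem 4.1] extended this description to directed hypergraphs: a square incidence matrix is a basis exactly when the *root matrix* of a spanning hypertree is empty or nonsingular. With $r$ roots and $\sigma$ nonzero entries, this gives a basis test in $O(r\sigma+r^\omega)$ operations, and then flows and potentials in $O(\sigma+r^2)$. Beckenbach [2] gave a similar characterization for graph-based hypergraphs. However, even a very sparse hypergraph on $n$ nodes may need $n/2$ roots.

Here we replace the root matrix by a hierarchy of small ones. Their order is governed by the *width* $w$ of the hypergraph, which never exceeds the number of roots of any spanning hypertree, and which can be 2 when all spanning hypertrees have at least $n/2$ roots. For a given traversal with $r$ roots and width $w\ge1$, the two bounds above become, up to subpolynomial factors,

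$$w\sigma+w^{\omega-1}r\qquad\text{and}\qquad \sigma+wr .$$

Three other lines of work should be compared with this result.

- Wiedemann's randomized method [20] needs no structure, but its cost is quadratic when $r$ and $\sigma$ are proportional to $n$.
- Matrices with arbitrary entries and small *undirected* separators are treated by Alon and Yuster [1]. For treewidth $\tau$, the bound $O(\tau^3n)$ of Fomin et al. [8] has been improved to $O(\tau^2n)$ [9] and to $O(\tau^{\omega-1}n)$ [19]. The width of a basis is $O(\tau\log n)$, but it can be 2 when $\tau=\Omega(n)$.
- *Directed* structure is used in the spike orderings of Hellerman and Rarick [12], in the nested bordered block triangular forms of Eisenstat and Liu [7], and in the elimination orderings of Hunter and Kreutzer [13]. These forms are chosen from the zero pattern, and their cost guarantees presuppose that the planned pivots do not vanish.

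The last line of work is the closest to ours. Our nested hypertrees are nested bordered block triangular forms, and we postpone failed pivots as in the multifrontal method [6]. What we add is that, in a basis, few pivots are ever postponed out of any interval of the traversal, whatever cancellations occur. This leads to the optimal trade-off between depth and order. To our knowledge, no almost linear bound was known for arbitrary nonsingular matrices of bounded directed treewidth.

Section 2 defines width and nested hypertrees, and Section 3 computes flows and potentials on them. The basis characterization and its optimality are proved in Section 4. Section 5 examines some classes of small width. Section 6 shows how to find a narrow traversal, and applies the results to the simplex method.

## 2. Traversals and nested hypertrees

Let $\mathscr H=(V,E)$ be a directed hypergraph. A hyperarc $e$ has a tail $T_e\subseteq V$ and at most one head, which lies outside $T_e$. Its column in the incidence matrix $M$ has $+1$ at the head, $-\mu_\nu(e)<0$ at each $\nu\in T_e$, and zeros elsewhere. We write $V(F)$ for the set of nodes incident to a set $F$ of hyperarcs, and $M[P,F]$ for the submatrix with rows $P$ and columns $F$. The *size* $\sigma$ is the number of nonzero entries of $M$.

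We call $\mathscr H$ *square* if $|V|=|E|=n$ and $M$ has no zero row or column. Then $M$ is a *basis* if it is nonsingular. The signs of the entries play no role in our upper bounds, which hold for square matrices over any field.

As in [4], arithmetic operations and zero tests are exact and have unit cost. We fix $\omega\in(2,3]$ such that matrices of order $p$ can be multiplied in $O(p^\omega)$ operations. One may take $\omega=3$; by [18], any $\omega>9/4$ will do in characteristic zero. In a $p\times p'$ or $p'\times p$ matrix with $p\le p'$, a nonsingular submatrix of maximum order, with its inverse and determinant, can be found deterministically in $O(p^{\omega-1}p')$ operations [14]. The empty matrix counts as nonsingular. The notation $\tilde O$ hides logarithmic factors.

### 2.1. Traversals

A *traversal* of a square hypergraph is an ordering $e_1,\dots,e_n$ of all its hyperarcs. Put $V_j=V(\{e_1,\dots,e_j\})$ and $V_0=\emptyset$.

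If $V_j\ne V_{j-1}$, then $e_j$ is a *tree* hyperarc. We assign to it one node $\nu_j\in V_j\setminus V_{j-1}$, and call the other nodes of this set *roots*. If $V_j=V_{j-1}$, then $e_j$ is *external*. The tree hyperarcs and their assigned nodes form an upper triangular matrix with nonzero diagonal, so they define a spanning hypertree. (We drop the convention of [4] that no external hyperarc lies within the root set.) The number $r$ of roots equals the number of external hyperarcs.

The *surplus* at stage $j$ is

$$s_j=|V_j|-j .$$

It equals the number of roots in $V_j$ minus the number of external hyperarcs among $e_1,\dots,e_j$. In particular $s_0=s_n=0$. The *width* of the traversal is $\max_j s_j$, and $w(\mathscr H)$ denotes the least width of a traversal.

**Property 2.1.** *The width of a traversal is at most its number of roots. Moreover, $w(\mathscr H)\le |R|$ for the root set $R$ of any spanning hypertree in the sense of* [4].

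For the second assertion, list the $n-|R|$ hyperarcs of the hypertree first, in top-down order. Each brings a new node, so the resulting traversal has at most $|R|$ roots.

If some $s_j$ is negative, the first $j$ columns of $M$ are dependent. If all the $s_j$ vanish, $M$ is triangular with nonzero diagonal. Traversals of width zero are therefore trivial.

### 2.2. Nested hypertrees

Let $N$ be a square submatrix of $M$. A *nested hypertree of depth* $0$ on $N$ is an ordering of its rows and columns that makes it upper triangular with nonzero diagonal. For $d\ge1$, a *nested hypertree of depth* $d$ on $N$ is an arrangement

$$N=\begin{bmatrix}B&C\\ U&D\end{bmatrix},\tag{2.1}$$

where $C$ is square, possibly empty, and $U$ is block upper triangular with square diagonal blocks, each carrying a nested hypertree of depth $d-1$. The rows of $C$ are the roots of this level, and its columns are the external hyperarcs of this level.

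Every nested hypertree of depth 0 is *regular*. One of depth $d\ge1$ is *regular* if those on the diagonal blocks of $U$ are regular and the *root matrix*

$$N_R=C-BU^{-1}D$$

is nonsingular. Since $\det N=\pm\det U\det N_R$, induction on $d$ shows that $U^{-1}$ exists here, and gives the following.

**Property 2.2.** *If $N$ carries a regular nested hypertree, then $N$ is nonsingular. Up to the sign of the permutations, $\det N$ is the product of the determinants of all the root matrices and of the diagonal entries at depth $0$.*

The *order* of a nested hypertree is the largest order of a block $C$ occurring in it. A spanning hypertree with $r$ roots is a nested hypertree of depth 1 and order $r$.

## 3. Flows and potentials on nested hypertrees

Suppose that $N$ carries a regular nested hypertree and that the inverses of its root matrices are stored. Split a demand vector as $b=(b',b'')$ and a flow as $f=(f',f'')$, according to (2.1). The system $Nf=b$ is solved by a recursive version of the procedure *Primal* of [4].

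```
procedure NestedPrimal(N, b, f)
  begin
    if the depth is 0 then solve N f = b by back substitution
    else begin
      solve U g = b'';
      f'' := inverse(N_R) (b' − B g);
      solve U f' = b'' − D f''
    end
  end {NestedPrimal}.
```

Each system with matrix $U$ is solved by block back substitution, with one recursive call for each nonempty diagonal block. Transposing all the steps gives the potentials, that is, the solution of $\pi N=c$.

**Proposition 3.1.** *Let $N$ have $\sigma_N$ nonzero entries and a regular nested hypertree of depth $d$ and order at most $k$, where $k\ge1$, with $r_N$ roots over all levels. Given the inverses of the root matrices, a system $Nf=b$ or $\pi N=c$ can be solved in $O(2^d(\sigma_N+kr_N))$ operations. Up to $k$ such systems can be solved together in $O(2^d(k\sigma_N+k^{\omega-1}r_N))$ operations.*

**Proof.** Correctness follows by substituting $f'=U^{-1}(b''-Df'')$ in $Bf'+Cf''=b'$.

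Apart from its recursive calls, a call scans the nonzero entries of its matrix a bounded number of times and applies one inverse of order $\rho\le k$. Applying that inverse costs $O(\rho^2)=O(k\rho)$ for one vector, and $O(k\rho^{\omega-1})=O(k^{\omega-1}\rho)$ for $k$ vectors. The blocks lying $j$ levels below $N$ are disjoint, and each is called $2^j$ times. Summing over $j\le d$ gives both bounds. □

## 4. Basis characterization

### 4.1. Small root matrices suffice

Fix a traversal. For an interval $I=(a,b]$ of stages, let

$$K_I=M[\,V_b\setminus V_a,\ \{e_{a+1},\dots,e_b\}\,].$$

This matrix relates the hyperarcs of $I$ to the nodes first met during $I$. A hyperarc is never incident to a node first met at a later stage. Hence a partition of $I$ into subintervals $J$ puts $K_I$ in block upper triangular form, with the $K_J$ as diagonal blocks.

These blocks are rectangular in general, and they may be rank deficient even if $M$ is a basis. The next lemma bounds the deficiency independently of the length of the interval.

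**Lemma 4.1.** *Let $N$ be a nonsingular submatrix of $K_I$ of maximum order, where $I=(a,b]$. If $N$ omits $x$ columns of $K_I$, then it omits $x+s_b-s_a$ rows. If $M$ is a basis, then $x\le s_a$.*

**Proof.** The matrix $K_I$ has $b-a$ columns and $(b-a)+s_b-s_a$ rows, which gives the first assertion.

If $M$ is a basis, its first $b$ columns have rank $b$, and they vanish outside $V_b$. Keep only the rows in $V_b$, and then delete the $a+s_a$ rows in $V_a$. What remains is $[\,0\ \ K_I\,]$. Hence $\operatorname{rank}K_I\ge b-a-s_a$. □

**Theorem 4.1.** *Let $\mathscr H$ be a square hypergraph with incidence matrix $M$, and let a traversal of width $w\ge1$ with $r$ roots be given. Let $d\ge1$ be an integer, and put*

$$k=w\left\lceil (r/w)^{1/d}\right\rceil .$$

*Then $M$ is a basis if and only if it carries a regular nested hypertree of depth $d$ and order at most $k$.*

*In $O(2^d(k\sigma+k^{\omega-1}r))$ operations, a deterministic procedure either reports that $M$ is singular, or finds such a nested hypertree, with $r$ roots in all, and inverts its root matrices.*

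**Proof.** Sufficiency is Property 2.2. We prove the rest by describing the procedure.

Put $q=k/w$, so that $r\le wq^d=kq^{d-1}$. Cut $(0,n]$ into $\lceil r/k\rceil\le q^{d-1}$ intervals, each containing at most $k$ external hyperarcs. These are the intervals of level 1. For $j=2,\dots,d$, form the intervals of level $j$ by merging consecutive intervals of level $j-1$, their *children*, $q$ at a time; the last group may be smaller. The only interval of level $d$ is $(0,n]$.

```
procedure Nest(H, d)
  begin
    if some surplus is negative then return "singular";
    for j := 1 to d do
      for each interval I = (a,b] of level j do
        begin
          if j = 1
            then U_I := the submatrix of M on the tree hyperarcs
                        of I and their assigned nodes
            else U_I := the submatrix of M on the rows and columns
                        of the matrices N_J, J a child of I;
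          Q_I := the Schur complement of U_I in K_I;
          find and invert a nonsingular submatrix Q_I[R,X]
            of maximum order;
          N_I := U_I bordered by the rows R and the columns X;
          if N_I omits more than s_a columns of K_I
            then return "singular"
        end;
    return N_(0,n]
  end {Nest}.
```

*Correctness.* We show by induction on the level $j$ of $I$ that $N_I$ has order $\operatorname{rank}K_I$ and carries a regular nested hypertree of depth $j$.

For $j=1$, the matrix $U_I$ is triangular with nonzero diagonal. For $j>1$, it is block upper triangular, and its diagonal blocks are the $N_J$. In both cases it is nonsingular, so $Q_I$ is defined and

$$\operatorname{rank}K_I=\operatorname{rank}U_I+\operatorname{rank}Q_I .$$

The right-hand side is the order of $N_I$. The root matrix of $N_I$ is $Q_I[R,X]$, which is nonsingular. This completes the induction.

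By Lemma 4.1 and the observation on negative surpluses, every report of singularity is correct. If there is no such report, the last test, made with $s_0=0$, shows that $N_{(0,n]}$ omits no column of $K_{(0,n]}=M$. Thus $N_{(0,n]}=M$. The blocks of depth 0 have total order $n-r$, so there are $r$ roots in all.

*Order.* At level 1, the columns of $Q_I$ are the at most $k$ external hyperarcs of $I$. Since $s_a\ge0$, it has at most $k+s_b-s_a\le k+w\le2k$ rows.

At a higher level, each child $J$ has passed its test. By the first part of Lemma 4.1, $N_J$ then omits at most $w$ columns and at most $w$ rows of $K_J$. The rows and columns of $Q_I$ are exactly those omitted by the children, so there are at most $qw=k$ of each.

Hence every $Q_I$ that is computed has at most $k$ columns and $2k$ rows, whether or not $M$ is a basis. In particular, every root matrix has order at most $k$.

*Cost.* Let $\sigma_I$ be the number of nonzero entries of $K_I$, and $r_I$ the number of external hyperarcs in $I$. The columns of $Q_I$, and those of all the root matrices inside $U_I$, are distinct external hyperarcs of $I$.

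To form $Q_I$ we solve at most $k$ systems with matrix $U_I$, and multiply the solutions by the remaining rows of $K_I$. By Proposition 3.1, this takes $O(2^j(k\sigma_I+k^{\omega-1}r_I))$ operations. If $Q_I$ has $x\le\min\{k,r_I\}$ columns, finding and inverting $Q_I[R,X]$ takes $O(kx^{\omega-1})=O(k^{\omega-1}r_I)$ more.

Within one level, $\sum_I\sigma_I\le\sigma$ and $\sum_Ir_I=r$, and extracting the submatrices costs $O(\sigma)$. Summing over $j\le d$ gives the stated bound. □

For $d=1$ there is a single root matrix, of order $r$, and we recover Theorem 4.1 of [4]. For $d=\lceil\log_2(2r/w)\rceil$, every root matrix has order at most $2w$. An intermediate depth gives the following running times.

**Corollary 4.1.** *Given a traversal of width $w\ge1$ with $r$ roots, one can decide whether $M$ is a basis, and compute $\det M$, in $\gamma\,(w\sigma+w^{\omega-1}r)$ operations, where*

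$$\gamma=2^{O(\sqrt{\log(2r/w)})}.$$

*If $M$ is a basis, each system $Mf=b$ or $\pi M=c$ then takes $\gamma\,(\sigma+wr)$ operations.*

**Proof.** Take $d=\lceil\sqrt{\log_2(2r/w)}\,\rceil$, so that $k\le2^dw$. Apply Theorem 4.1, Property 2.2 and Proposition 3.1. □

### 4.2. Optimality of the order

We now show that, for each depth, the bound on the order cannot be improved by more than an absolute constant. The lower bound applies to all regular nested hypertrees, however they are constructed.

**Theorem 4.2.** *Let $h,d\ge1$ and $g\ge2\cdot4^d$ be integers. There is a basis on $2hg$ nodes with a traversal of width at most $4h$, for which the number $k$ of Theorem 4.1 is at most $8hg^{1/d}$, and on which every regular nested hypertree of depth $d$ has order greater than $hg^{1/d}/8$.*

**Proof.** Take groups of nodes $P_1,\dots,P_g$ and groups of hyperarcs $F_1,\dots,F_g$, each of cardinality $2h$. Take also auxiliary index sets $Y_i^-,Y_i^+$ of cardinality $h$. Subscripts are read modulo $g$.

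Let $\Phi$ have an invertible block $\Phi_i$ on each $P_i\times(Y_{i-1}^+\cup Y_i^-)$, and let $\Psi$ have an invertible block $\Psi_i$ on each $(Y_i^-\cup Y_i^+)\times F_i$. The entries of these blocks are positive, and all other entries are zero. Then $M=-\Phi\Psi$ is a basis in which each $e\in F_i$ is a headless hyperarc with tail $P_i\cup P_{i+1}$.

Traversing $F_1,\dots,F_g$ in this order gives $1\le w\le4h$ and $r\le2hg$. Hence $k\le2w^{1-1/d}r^{1/d}\le8hg^{1/d}$.

Put $W=M^{-1}=-\Psi^{-1}\Phi^{-1}$. The rows $F_i$ of $W$ vanish outside $P_i\cup P_{i+1}$, and its columns $P_{i+1}$ vanish outside $F_i\cup F_{i+1}$. We choose the blocks so that

$(\ast)$ all square submatrices of order at most $h$ of $W[F_i,P_i\cup P_{i+1}]$ and of $W[F_i\cup F_{i+1},P_{i+1}]$ are nonsingular.

To see that this is possible, write the first matrix as $-\Psi_i^{-1}\operatorname{diag}(A',A'')$, where $A'$ and $A''$ consist of $h$ rows of $\Phi_i^{-1}$ and of $\Phi_{i+1}^{-1}$, respectively. For generic $\Phi$, any $h$ columns of $\operatorname{diag}(A',A'')$ are independent. A generic $\Psi_i^{-1}$ then makes the required minors nonzero. The second matrix is treated symmetrically. Thus $(\ast)$ asks that finitely many nonzero rational functions do not vanish, and some positive blocks satisfy it.

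A *run* is a set $J$ of at least two consecutive indices in $\{1,\dots,g\}$. Its *elements* are the members of the sets $P_i\cup F_i$, $i\in J$.

*Claim. Let $N$ be a nonsingular submatrix of $M$, in block upper triangular form with square diagonal blocks. If $N$ omits fewer than $h$ elements of a run, then all the remaining elements of the run lie in one diagonal block.*

Let $\iota(x)$ be the index of the diagonal block containing $x$. Since $N$ and $N^{-1}$ are both block upper triangular,

$$N[\nu,e]\ne0\ \Rightarrow\ \iota(\nu)\le\iota(e),\qquad N^{-1}[e,\nu]\ne0\ \Rightarrow\ \iota(e)\le\iota(\nu).$$

Let $i$ and $i+1$ belong to the run. Let $Z$ be the set of omitted nodes of $P_i\cup P_{i+1}$, and let $\nu$ be a remaining node of this set. We have $|Z|<h$, and more than $h$ hyperarcs of $F_i$ remain. By $(\ast)$, there is a row vector $y$, supported on the remaining hyperarcs of $F_i$, such that $yW$ equals 1 at $\nu$ and vanishes on $Z$.

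The vector $yW$ is supported on the rows of $N$, and $(yW)M=y$. After restriction to $N$, this gives $yN^{-1}=yW$. Therefore $N^{-1}[e,\nu]\ne0$ for some remaining $e\in F_i$. Since $\nu$ is also incident to every hyperarc of $F_i$, the two implications give

$$\iota(\nu)=\min\{\iota(e): e\in F_i\text{ remaining}\}.$$

The transposed argument gives $\iota(e)=\max\{\iota(\nu):\nu\in P_{i+1}\text{ remaining}\}$ for every remaining $e\in F_i\cup F_{i+1}$. The first equality shows that all remaining nodes of the run have the same index. The second shows that its remaining hyperarcs have that index too. The claim follows.

Now take a regular nested hypertree on $M$ of depth $d$ and order $k'$. Put $t=1+\lceil2k'/h\rceil$, and suppose that $g\ge2t^d$. For $j=d,d-1,\dots,0$ we find a block $N_j$ of depth $j$, and a run of length $2t^j$ of which $N_j$ omits fewer than $h$ elements.

Start with $N_d=M$. For $j\ge1$, the matrix $U$ of $N_j$ omits fewer than $h+2k'\le th$ elements of the run. Cut the run into $t$ equal runs. In one of them $U$ omits fewer than $h$ elements, and the claim supplies the diagonal block $N_{j-1}$.

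The matrix $N_0$ has diagonal blocks of order one, while it contains more than $3h$ nodes of its run. This contradicts the claim. Hence $(g/2)^{1/d}<t<2+2k'/h$. As $(g/2)^{1/d}\ge4$, we conclude that $k'>(h/4)(g/2)^{1/d}\ge hg^{1/d}/8$. □

## 5. Special cases

### 5.1. Directed pathwidth and directed treewidth

Let $\varphi:E\to V$ be a bijection. It is a *matching* if each $\varphi(e)$ is incident to $e$. Every basis has a matching, because some term of its determinant is nonzero. Let $G_\varphi$ be the digraph on $E$ with an arc from $e$ to $e'\ne e$ whenever $\varphi(e')$ is incident to $e$. This is the usual digraph of $M$, with the diagonal specified by $\varphi$.

For a vertex set $F$ of a digraph, let $\partial F$ be the set of vertices outside $F$ that receive an arc from $F$. The *width* of a vertex ordering is the maximum of $|\partial F|$ over its prefixes $F$. The least width of an ordering is the *directed pathwidth* [21]. It does not increase in passing to an induced subgraph.

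**Proposition 5.1.** *For every bijection $\varphi$, $w(\mathscr H)$ is at most the directed pathwidth of $G_\varphi$. If $\varphi$ is a matching, every ordering of $E$ has the same width in $\mathscr H$ and in $G_\varphi$, so that equality holds.*

**Proof.** We have $V(F)\setminus\varphi(F)=\varphi(\partial F)$. Hence $|V(F)|-|F|\le|\partial F|$, with equality if $\varphi(F)\subseteq V(F)$. □

A correspondence of this kind between directed treewidth and perfect matching width appears in [11].

**Lemma 5.1.** *Let $X$ be a vertex set of a digraph $G$. Orderings of width at most $z$ of the strong components of $G-X$ can be combined, in linear time, into an ordering of $G$ of width at most $|X|+z$.*

**Proof.** List the components so that arcs between them go from later to earlier ones, and put $X$ last. For any prefix $F$, the set $\partial F$ lies within $X$ and the component, if any, in which $F$ ends. □

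A *haven of order* $p$ in $G$ assigns to each set $Z$ of fewer than $p$ vertices a strong component $H(Z)$ of $G-Z$, so that $Z'\subseteq Z$ implies $H(Z)\subseteq H(Z')$. The only fact about directed treewidth that we need is that a digraph with a haven of order $p$ has directed treewidth at least $p-1$ [15].

**Proposition 5.2.** *If $G_\varphi$ has directed treewidth at most $\tau$ for some bijection $\varphi$, then $w(\mathscr H)\le(\tau+1)\log_2n$. The same holds if $\mathscr H$ has a matching and its bipartite incidence graph has treewidth at most $\tau$.*

**Proof.** By Lemma 5.1 and induction, it suffices to show the following. Each induced subgraph $G'$ of $G_\varphi$, on $p\ge2$ vertices, has at most $\tau+1$ vertices whose removal leaves no strong component with more than $p/2$ vertices.

Suppose that this fails under the first hypothesis. For $|Z|\le\tau+1$, let $H(Z)$ be the strong component of $G_\varphi-Z$ containing the unique large component of $G'-Z$. Any two large components intersect, so $H$ is a haven of order $\tau+2$. This is a contradiction.

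Under the second hypothesis, take $\varphi$ to be a matching. The graph underlying $G'$ is then a minor of the incidence graph. It has treewidth at most $\tau$, and hence has such a separator even for its connected components. □

### 5.2. Narrow hypergraphs with many roots

Let $\Gamma$ be a cubic expander on $\{1,\dots,g\}$; its treewidth is $\Omega(g)$. Take $n=2g$ nodes $a_i,b_i$, with $a_{g+1}=a_1$. For each $i$ take two hyperarcs $e_i$ and $e_i'$, with heads $a_i$ and $b_i$, both incident to exactly the nodes

$$\{a_i,b_i,a_{i+1}\}\cup\{b_j: j<i,\ ij\text{ an edge of }\Gamma\}.$$

Then $\sigma=O(n)$, and the traversal $e_1,e_1',e_2,e_2',\dots$ has width 2. By Corollary 4.1, the basis test and the solution of a system take $n^{1+o(1)}$ operations, for all multipliers. On the other hand:

(i) A hypertree cannot contain two hyperarcs with the same incident nodes. So every spanning hypertree has at least $n/2$ roots.

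(ii) The incidence graph has $\Gamma$ as a minor, with branch sets $\{b_i,e_i\}$. So its treewidth is $\Omega(n)$.

(iii) For the matching given by the heads, $G_\varphi$ is strongly connected. So $M$ has no proper block triangular form.

Cancellations may also occur all along the diagonal. Give $a_{i+1}$ the multiplier $\theta$ in $e_i$, and let all other multipliers be 1. Then every block $M[\{a_i,b_i\},\{e_i,e_i'\}]$ is singular. Nevertheless $M$ is a basis for large $\theta$, since the coefficient of $\theta^g$ in $\det M$ is $\pm1$.

## 6. Nested hypertrees in the simplex algorithm

### 6.1. Finding a narrow traversal

Directed pathwidth can be approximated within a polylogarithmic factor in polynomial time [16]. We need a running time that does not exceed that of Corollary 4.1. The following lemma combines two standard techniques, ball growing [17] and multiplicative length updates [10].

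**Lemma 6.1.** *Let $G$ be a digraph with $p\ge2$ vertices and $m$ arcs, and let $z\ge1$ be an integer. In deterministic time $\tilde O(z(m+p))$ one can either conclude that the directed pathwidth of $G$ exceeds $z$, or find a set $X$ of $O(z\log p)$ vertices such that every strong component of $G-X$ has at most $3p/4$ vertices.*

**Proof.** If $p<128z$, take all the vertices. Otherwise put

$$\Delta=\lfloor p/(64z)\rfloor\ge2,\qquad \eta=\frac{\ln(2p)}{\Delta-1}\le\frac{256\,z\ln(2p)}{p}.$$

We keep integer weights $y(u)$, initially equal to $p$, with sum $Y$. The algorithm works in rounds. During a round, vertex $u$ has length $\ell(u)=\lceil p\,y(u)/Y\rceil$, so the total length is at most $2p$.

*Balls.* Let $v$ be a vertex of an induced subgraph $G'$. Let $\delta(u)$ be the least length of a path from $v$ to $u$ in $G'$, not counting $u$ itself. For $i\ge1$ put

$$S_i=\{u:\delta(u)<i\},\qquad L_i=\{u\in S_i:\delta(u)+\ell(u)\ge i\},\qquad \lambda_i=\sum_{j\le i}|L_j| .$$

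No arc of $G'$ goes from $S_i\setminus L_i$ to a vertex outside $S_i$. Also $\lambda_1=1$ and $\lambda_i\le\ell(S_i)\le2p$.

Some $i\le\Delta$ satisfies $|L_i|\le\eta\lambda_i$. Otherwise $\lambda_{i-1}<e^{-\eta}\lambda_i$ for $2\le i\le\Delta$, which gives $\lambda_\Delta>2p$. For the first such $i$, call $S_i$ the *out-ball* of $v$ and $L_i$ its *boundary*. The *in-ball* is defined in the same way with the arcs reversed. A ball is *small* if it has at most $3p/4$ vertices.

*A round.* Start with $G'=G$ and $X=\emptyset$. While $G'$ has more than $3p/4$ vertices, choose a vertex $v$ of $G'$ and grow its two balls by Dijkstra's algorithm, alternating the steps of the two searches. As soon as one search ends with a small ball, add its boundary to $X$ and delete the ball from $G'$. If neither ball is small, the round *fails*.

Up to logarithmic factors, the work for a deletion is bounded by the length of the deleted ball plus the number of arcs incident to it. So a round takes $\tilde O(m+p)$ time.

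If the round does not fail, then $|X|\le2p\eta=O(z\log p)$. A strong component of $G-X$ lies within the first deleted ball that it meets, or else within the final $G'$. Thus $X$ is as required.

*A failed round.* Take the paths from $v$ to all vertices of its out-ball, and the paths to $v$ from all vertices of its in-ball, in the two shortest path trees. Let $\alpha(u)\in[0,1]$ be the number of these paths containing $u$, divided by $2p$. These values are computed from subtree sizes. Replace each $y(u)$ by $\lceil(1+\alpha(u))y(u)\rceil$, and begin a new round.

The paths have total length at most $2p\Delta+4p$, so $\sum_u\ell(u)\alpha(u)\le\Delta+2$. We have $y(u)\le Y\ell(u)/p$, and rounding adds at most $p\le Y/p$ to $Y$. Hence $Y$ is multiplied by at most

$$1+\frac{\Delta+3}{p}\le1+\frac5{128z}\le2^{1/(16z)} .$$

Suppose that $G$ has an ordering of width at most $z$, and let $F$ consist of its first $\lfloor p/2\rfloor$ vertices. If $v\in F$, at least $p/5$ vertices of the out-ball lie outside $F$. If $v\notin F$, at least $p/5$ vertices of the in-ball lie in $F$. In both cases at least $p/5$ of the paths meet $\partial F$, so $\sum_{u\in\partial F}\alpha(u)\ge1/10$.

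Since $1+\alpha\ge2^\alpha$ on $[0,1]$ and $|\partial F|\le z$, after $t$ failed rounds some $u\in\partial F$ satisfies

$$p\,2^{t/(10z)}\le y(u)\le Y\le p^2\,2^{t/(16z)} .$$

This forces $t<27z\log_2p$. So after $\lceil27z\log_2p\rceil$ failed rounds we may conclude that the directed pathwidth exceeds $z$. The weights have $O(\log p)$ bits throughout. □

**Theorem 6.1.** *Let $\mathscr H$ be square, and put $w=\max\{1,w(\mathscr H)\}$. Given only $M$, a deterministic algorithm decides whether $M$ is a basis, and computes $\det M$, in*

$$(w\sigma+w^{\omega-1}n)\,n^{o(1)}$$

*operations. If $M$ is a basis, each system $Mf=b$ or $\pi M=c$ then takes $(\sigma+wn)\,n^{o(1)}$ operations.*

**Proof.** An integral maximum flow in a network with $m$ arcs and polynomially bounded integer capacities can be found deterministically in $m^{1+o(1)}$ time [3]. So in $\sigma n^{o(1)}$ time we either find a matching $\varphi$, or learn that there is none and that $M$ is singular.

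By Proposition 5.1, all induced subgraphs of $G_\varphi$ have directed pathwidth at most $w$. Apply Lemma 6.1 to $G_\varphi$ with $z=1,2,4,\dots$ until it returns a set $X$. This happens for some $z<2w$. Recurse on the strong components of $G_\varphi-X$ that have more than one vertex, and combine the orderings by Lemma 5.1.

The recursion has depth $O(\log n)$, and the subgraphs at each depth are disjoint. In $\tilde O(w\sigma)$ time we therefore obtain an ordering of width $O(w\log^2n)$. By Proposition 5.1 it is a traversal of the same width. Unless that width is zero, which is the trivial case, apply Corollary 4.1 with $r\le n$. □

Together with Proposition 5.2, this gives a statement about general matrices.

**Corollary 6.1.** *Let $M$ be an $n\times n$ matrix over a field, with $\sigma\ge n$ nonzero entries, whose off-diagonal entries define a digraph of directed treewidth at most $\tau$, where $\tau\ge1$. Then $\det M$, and the solution of $Mf=b$ if $M$ is nonsingular, can be computed deterministically in $(\tau\sigma+\tau^{\omega-1}n)\,n^{o(1)}$ operations. No decomposition is required, and no principal minor is assumed to be nonzero.*

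### 6.2. Basis change

At each pivot, the simplex algorithm of [4] solves a bounded number of flow and potential systems, and then replaces one basic hyperarc.

**Theorem 6.2.** *Consider $T$ pivots in which every basis has size at most $\sigma$ and width at most $w$, where $w\ge1$. All the flow and potential systems can be solved deterministically, as they arise, in a total of $(T+w)(\sigma+wn)\,n^{o(1)}$ operations, including initialization and updates.*

**Proof.** We work in phases. At the start of a phase, apply Theorem 6.1 to the current basis $M_0$. Let $\hat w=O(w\log^2n)$ be the width of the traversal found, or 1 if that width is zero. Since $\omega\le3$, the cost is $w(\sigma+wn)n^{o(1)}$, and also $\hat w(\sigma+\hat wn)n^{o(1)}$, because the width of $M_0$ is at most $\hat w$.

The phase lasts $\hat w$ pivots, during which we use the product form [5]. After $t$ pivots the basis is $M_0E_1\cdots E_t$. Here $E_i$ is the identity with one column replaced by the solution of the flow system whose demand is the $i$th entering column. A system with matrix $E_i$ costs $O(n)$ operations. So a system with the current basis costs $(\sigma+\hat wn)n^{o(1)}$.

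Charge the construction that opens a complete phase to its $\hat w$ pivots. The construction in the last phase accounts for the additional term $w(\sigma+wn)n^{o(1)}$. □

**Remarks.** Pricing and the ratio test are unchanged, and take time linear in the size of the whole hypergraph. Theorem 6.2 does not need fast matrix multiplication. When a spanning hypertree with few roots is at hand, depth $d=1$ retains the bounds of [4]. When the width is proportional to $n$, as in hypergraphs with strong expansion, our bounds give no asymptotic gain. All the results count exact operations, and we make no claim about rounding errors or the length of the numbers involved.
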